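# How Much Does the Producer Gain? Sharp Profit Bounds in Producer–Insurer Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the drug pricing game of Coculescu, Janisch and Lehéricy, the entry of a monopolist insurer multiplies the producer's profit by a factor between $1$ and $1/r$, where $r$ is the incidence of the disease. We ask how large this factor can be when subjective illness probabilities equal $r$ on average. If beliefs are independent of reservation prices and the producer's revenue curve is unimodal, the supremum is exactly $1+(1-r)/e$, and we determine the closure of the set of equilibrium profit pairs. Under independence alone, the supremum is $2-(\kappa+o(1))/\sqrt{\log(1/r)}$ as $r\to0$, with an explicit constant $\kappa\approx1.567$. Asymptotically extremal populations come from Sidon sets, and the matching bound follows from a weighted Erdős–Turán inequality. Under mean independence the supremum is $1+\log(1/r)$. The suprema are also obtained for biased beliefs and, in the independent unimodal case, under a minimum loss ratio.

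## 1 Introduction

Insurance lets a drug producer sell to patients who would not pay the drug price themselves. Coculescu, Janisch and Lehéricy [6] study this effect in a sequential game. A producer posts a price, a profit-maximising insurer answers with a premium, and agents act on their subjective probability of illness $p$ and their reservation price $\psi$. The authors prove that the producer never loses from the insurer's entry. Their inequality (5) shows that its profit is multiplied by at most $1/r$, where $r$ is the true incidence.

For a rare disease this range is very wide. Moreover, the simplest population that approaches the upper end is one in which everybody is certain to fall ill. In this paper, we ask how much the producer can gain when agents disagree about their risk but are right on average, and how the gain is shared with the insurer.

### 1.1 Characteristics of the problem

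*1. Errors in beliefs do not cancel.* An agent who overestimates the risk may insure a treatment that they value below its price. An agent who underestimates it can still buy the treatment after diagnosis. Disagreement alone can therefore benefit the producer.

*2. The insurer stands in the way.* The producer gains most when a few agents are very worried and the premium is low. Such agents, however, tempt the insurer to raise the premium.

*3. Insurance demand is a correlation.* Under independence, and on a logarithmic scale, the insurer's revenue is a cross-correlation of the belief distribution with the producer's revenue curve. To keep the premium low, the two should overlap well at one shift and poorly at every larger shift. Sets with distinct differences have this property.

### 1.2 Related literature

The closest work is [6], whose model we use. Besanko, Dranove and Garthwaite [2] study the effect of insurance on a monopolist's price. Di Giovan Paolo and Higueras [8] consider a monopolist insurer facing competitive providers. Cicala, Lieber and Marone [4] find that minimum loss ratios raised medical claims.

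Kremer and Snyder [10, 11] obtain worst-case comparisons between the revenue from a preventive, sold before diagnosis, and from a treatment, sold after it. Their extremal demand curves are of Zipf, or equal-revenue, type. We follow their worst-case viewpoint, and our Theorem 4 is close in spirit to their work. In our setting the two channels coexist, and the first is priced by a separate firm.

The constant $1/e$ appears in other problems where a pricing follower is held indifferent, notably in Condorelli and Szentes [7] and Lucier and Saxena [13]. The construction in Lemma 3 adapts that idea. Liu et al. [12] bound the revenue that a seller *loses* to a monopolist intermediary controlling all access to buyers.

Finally, a Sidon set is a set of integers whose positive differences are distinct. The largest one in $[0,L]$ has $(1+o(1))\sqrt L$ elements, by Singer [14] and Erdős and Turán [9]; see [3] for recent work. The connection with convolution inequalities is developed in [1, 5]. We use Singer's construction as it stands. The upper bound we need has weights attached to only one end of each difference, and is proved in Lemma 4.

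### 1.3 Contribution of the present research

We consider populations with a density and a finite mean reservation price. When $\mathbb E[p]=r$, the supremum of the producer's equilibrium profit, relative to its profit without insurance, is as follows.

| Further assumption | Supremum | Result |
|---|---|---|
| $p,\psi$ independent, unimodal revenue | $1+(1-r)/e$ | Theorem 1 |
| $p,\psi$ independent | $2-\dfrac{\kappa+o(1)}{\sqrt{\log(1/r)}}$ as $r\to0$ | Theorem 3 |
| $\mathbb E[p\mid\psi]=r$ | $1+\log(1/r)$ | Theorem 4 |
| none | $1/r$ | Theorem 4 |

The first two lines are the main results, and both depend on the insurer's incentives. For the first class, which covers the distributional families simulated in [6], we also determine how profit can be divided between the firms (Theorem 2) and how the supremum changes under premium regulation (Theorem 1).

## 2 The model

### 2.1 The population of agents

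Fix $r\in(0,1)$. A population is the law of a pair $(p,\psi)\in[0,1]\times\mathbb R_+$. We call it *admissible* if it has a density and $\mathbb E[\psi]<\infty$.

At drug price $\theta>0$ and premium $\pi$, an agent buys insurance if $p(\theta\wedge\psi)>\pi$. An uninsured agent buys the treatment upon diagnosis if $\psi>\theta$. The corresponding shares are

$$\mathcal A=\mathbb P\big(p(\theta\wedge\psi)>\pi\big),\qquad \mathcal T=\mathbb P(\psi>\theta,\ p\theta\le\pi).$$

**Notation.** We write

$$m=\frac{\mathbb E[p]}{r}\in(0,1/r),\qquad R(x)=x\,\mathbb P(\psi>x),\qquad R^*=\sup_{x>0}R(x).$$

Beliefs are unbiased when $m=1$. The revenue curve $R$ is *unimodal* if $R(y)\ge\min\{R(x),R(z)\}$ whenever $x\le y\le z$. This holds, for example, for exponential, Pareto and uniform laws.

### 2.2 The producer–insurer game

The profits of the producer and the insurer are

$$P_{\rm p}=r\theta(\mathcal A+\mathcal T),\qquad P_{\rm i}=(\pi-r\theta)\mathcal A .$$

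A premium outside $[r\theta,\theta]$ either loses money or gives the same outcome as $\pi=\theta$. We therefore describe the insurer's action by its *loss ratio* $a=r\theta/\pi\in[r,1]$. In Section 3.1 we also allow a regulatory floor $\ell\in[r,1)$, which restricts the insurer to $a\in[\ell,1]$. Unless a floor is mentioned, $\ell=r$, which is the game of [6].

**Definition 1.** A pair $(\theta,a)$ is a *best-response pair* if $a$ maximises $P_{\rm i}$ at price $\theta$. In a *subgame-perfect equilibrium*, or simply an equilibrium, the insurer best-responds to every price, and the producer maximises $P_{\rm p}$ anticipating this response.

Admissible populations have equilibria [6, Theorem 1 and Lemma 1]. The same holds with a floor. Indeed, profits are continuous, the set of best-response pairs is closed, and $P_{\rm p}\le R(r\theta)\to0$ as $\theta\to0$ or $\theta\to\infty$. Hence $P_{\rm p}$ attains its maximum on that set.

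Without insurance the producer earns $rR^*$. We normalise by this amount:

$$G=\frac{P_{\rm p}}{rR^*},\qquad I=\frac{P_{\rm i}}{rR^*}.$$

In equilibrium $G\ge1$, because the producer can keep its old price.

**Definition 2.** Given $r$ and $m$, let $\Gamma_{\rm all}$ be the supremum of $G$ over all equilibria of all admissible populations with $\mathbb E[p]=mr$. Define in the same way:

- $\Gamma_{\rm mean}$, under the restriction $\mathbb E[p\mid\psi]=mr$;
- $\Gamma_{\rm ind}$, under independence of $p$ and $\psi$;
- $\Gamma_{\rm uni}$, under independence and unimodality of $R$.

Our upper bounds hold at every best-response pair. They therefore also cover Nash equilibria that are not subgame-perfect.

**Lemma 1 (Profits under independence).** *Consider an admissible population with $p,\psi$ independent. Define a measure on $[r,\infty)$, of total mass $m$, by $\nu(X)=\mathbb E[(p/r)\mathbf 1_{\{r/p\in X\}}]$. For a fixed $\theta$, put*

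$$\rho(x)=\frac{R(\theta x)}{R^*},\qquad c=\rho(1),\qquad B(b)=\int_r^b\rho(u/b)\,\nu(du),$$

*with $B(b)=0$ for $b\le r$. At any loss ratio $a\in[r,1]$,*

$$I=(1-a)B(a),\qquad G=aB(a)+c\Big(1-\int_r^a u\,\nu(du)\Big).\tag{1}$$

*In particular, $G+I\le1+m(1-r)$.*

*Proof.* Set $u=r/p$. An agent insures exactly when $u<a$ and $\psi>\theta u/a$. By independence,

$$\mathcal A=\frac{aR^*}{\theta}\,\mathbb E\Big[\frac{\rho(u/a)}{u}\mathbf 1_{\{u<a\}}\Big]=\frac{aR^*}{\theta}B(a),\qquad \mathcal T=\frac{cR^*}{\theta}\,\mathbb P(u\ge a).$$

Since $\mathbb P(u<a)=\int_r^a u\,d\nu$, this gives (1). As $0\le\rho\le1$, we obtain $G+I\le 1+\int_r^a(1-u)\,d\nu\le1+m(1-r)$. ∎

## 3 Equilibrium profits: bounds, sharpness, and examples

### 3.1 Independent beliefs and unimodal revenue

For $\ell\in[r,1)$, put $\tau=(\ell-r)/(1-\ell)$ and

$$g(\ell)=\begin{cases}(1-\ell)e^{\tau-1},&\tau\le1,\\ \ell-r,&\tau\ge1.\end{cases}$$

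This function increases from $g(r)=(1-r)/e$ to the limit $1-r$ as $\ell\uparrow1$.

**Theorem 1 (Largest gain of the producer).** *For all $r\in(0,1)$ and $m\in(0,1/r)$,*

$$\Gamma_{\rm uni}=\max\Big\{m,\ 1+\frac{m(1-r)}{e}\Big\}.$$

*With a floor $\ell$, the supremum over the same populations is $\max\{m,\,1+mg(\ell)\}$.*

**Theorem 2 (Division of profit).** *Let $m\le1$. Consider all admissible populations with $\mathbb E[p]=mr$, independent $p$ and $\psi$, and unimodal $R$. The closure of the set of their equilibrium pairs $(G,I)$ is*

$$\Big\{(G,I):\ 0\le I\le m(1-r),\quad 1\le G\le1+I\log\frac{m(1-r)}{I}\Big\},$$

*where the last product is $0$ at $I=0$.*

Both theorems are proved after two lemmas.

**Remark 1 (The insurer's market power).** Suppose that insurance is sold at cost, so that $a=1$. Take $\theta=1/r$ and Pareto reservation prices on $[1,\infty)$ with index tending to $1$. Then (1) gives $G\to\mathbb E[\max\{1,p/r\}]$. As beliefs concentrate near $0$ and $1$, this approaches the bound $1+m(1-r)$ of Lemma 1. For $m\le1$, the insurer's market power thus divides the producer's largest gain by exactly $e$.

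**Remark 2 (Access).** If $\theta_0$ is an optimal price without insurance, entry multiplies the treated share by $G\theta_0/\theta$. In the class of Theorem 1, with $m=1$ and no floor, a price increase of $37\%$ or more therefore always reduces access.

For $z,I\ge0$, define

$$\Lambda_\ell(z,I)=\int_r^1\min\Big\{z,\frac{I}{1-(b\vee\ell)}\Big\}\,db-I .$$

This is nondecreasing in $z$. Direct integration gives

$$\Lambda_\ell(z,I)=\begin{cases}I\Big(\tau+\log\dfrac{z(1-\ell)}{I}\Big),& I\le z(1-\ell),\\[2mm] z(1-r)-I,& I\ge z(1-\ell).\end{cases}\tag{2}$$

Its maximum over $I$ is $zg(\ell)$, attained at $I=z(1-\ell)\min\{1,e^{\tau-1}\}$.

**Lemma 2 (The insurer's incentive constraint).** *In the setting of Lemma 1, let $R$ be unimodal. With floor $\ell$, every best-response pair satisfies*

$$G\le c+(1-c)m+\Lambda_\ell(cm,I).$$

*Proof.* Let $(\theta,a)$ be the pair and put $\beta=B(a)\le m$. Define the nondecreasing function

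$$N(b)=c\int_r^{b\wedge a}\rho(u/a)\,\nu(du),\qquad r\le b\le1 .$$

If $r\le u\le b\le a$, then $u/a\le u/b\le1$. Unimodality gives

$$\rho(u/b)\ge\min\{\rho(u/a),c\}\ge c\,\rho(u/a).$$

Hence $N(b)\le B(b)$ for $b\le a$. For $\ell\le b\le a$, optimality of $a$ yields $(1-b)N(b)\le I$. The same inequality holds for $b\ge a$, since there $N(b)=c\beta$ and $I=(1-a)\beta$. For $b<\ell$ we use $N(b)\le N(\ell)$. Altogether,

$$N(b)\le\min\Big\{cm,\frac{I}{1-(b\vee\ell)}\Big\},\qquad r\le b<1.$$

Integration by parts gives

$$c\int_r^a u\,d\nu\ \ge\ \int_r^1u\,dN(u)=c\beta-\int_r^1N(b)\,db .$$

Substituting in (1), with $a\beta=\beta-I$, we get

$$G\le c+(1-c)\beta+\int_r^1N(b)\,db-I\le c+(1-c)m+\Lambda_\ell(cm,I).\qquad∎$$

**Lemma 3 (Extremal populations).** *Fix a floor $\ell$, and suppose that*

$$0<I_0<m(1-\ell),\qquad 1<G_0<1+\Lambda_\ell(m,I_0),\qquad G_0+I_0>m .$$

*There is a law for $p$, with a density and mean $mr$, that has the following property. If $\psi$ is independent of $p$ and $\mathbb P(\psi>x)=\min\{1,x^{-\alpha}\}$, then $(G,I)\to(G_0,I_0)$ as $\alpha\downarrow1$, along any choice of equilibria.*

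*Proof.* We first construct the beliefs. Choose $z<m$ so close to $m$ that $I_0<z(1-\ell)$ and $G_0-1<\Lambda_\ell(z,I_0)$. Put $a_0=1-I_0/z\in(\ell,1)$ and

$$N(b)=\frac{I_0}{1-(b\vee\ell)}\Big(\frac{b-r}{a_0-r}\Big)^k,\qquad r\le b\le a_0 .$$

As $k$ ranges over $(0,\infty)$, the integral of $N$ ranges over $(0,\Lambda_\ell(z,I_0))$. Choose $k$ so that it equals $G_0-1$. The function $N$ is absolutely continuous and increases from $0$ to $z$. The number $q=\int_r^{a_0}u\,dN(u)=a_0z-(G_0-1)$ satisfies

$$1-q=G_0+I_0-z>m-z>0 .$$

Let $u=r/p$ have density $uN'(u)$ on $(r,a_0)$. With the remaining probability $1-q$, draw $p$ from a density on $(0,r)$ with mean $r(m-z)/(1-q)$. Then $\mathbb E[p]=mr$, and $\nu([r,b])=N(b\wedge a_0)$ for $r\le b\le1$. On $[\ell,1]$, the continuous function $F(b)=(1-b)N(b\wedge a_0)$ has the unique maximiser $a_0$, and $F(a_0)=I_0$.

Next, consider any price $\theta$. Here $R(x)=\min\{x,x^{1-\alpha}\}$ and $R^*=1$. Since $x^{\alpha-1}R(x)$ is nondecreasing, $B(b)\le(b/a_0)^{\alpha-1}B(a_0)$ for $b\in[a_0,1]$. Also $B(a_0)>0$. For $\alpha$ close to $1$, the function $(1-b)b^{\alpha-1}$ is strictly decreasing on $[a_0,1]$. Thus every best response, at every price, has $a\le a_0$. By (1) and $B(a)\le N(a)$,

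$$G\le1+\int_r^aN(b)\,db-a\big(N(a)-B(a)\big)\le G_0 .\tag{3}$$

Finally, take $\theta=1/r$. As $\alpha\downarrow1$, $\rho\to1$ uniformly on $[r,1]$, so $(1-b)B(b)\to F(b)$ uniformly. All best responses to this price therefore tend to $a_0$, and $G\to a_0z+1-q=G_0$.

The producer can always choose this price, so $G\to G_0$ along equilibria as well. By (3), this forces $a\to a_0$ and $N(a)-B(a)\to0$. Hence $I\to I_0$. ∎

*Proof of Theorem 1.* Lemma 2 and (2) give

$$G\le(1-c)m+c\big(1+mg(\ell)\big)\le\max\{m,1+mg(\ell)\}.$$

Suppose that $1+mg(\ell)\ge m$, and let $I_*\in(0,m(1-\ell)]$ maximise $\Lambda_\ell(m,\cdot)$. The point $(1+mg(\ell),I_*)$ is a limit of points covered by Lemma 3, so the bound is sharp.

Otherwise $m>1$. Let $p$ and $\psi$ be independent and uniform on $[mr-\varepsilon,mr+\varepsilon]$ and $[1,1+\varepsilon]$, respectively. Fix $\theta$ with $\max\{1,\ell m\}<\theta<m$. For small $\varepsilon$, the premium $mr-\varepsilon$ is allowed and insures everybody. No premium above $(mr+\varepsilon)(1+\varepsilon)$ attracts anybody. Every best response therefore has

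$$\mathcal A\ge\frac{mr-\varepsilon-r\theta}{(mr+\varepsilon)(1+\varepsilon)-r\theta}\longrightarrow1 .$$

Since $R^*\to1$, this price secures $G\to\theta$. Let $\theta\uparrow m$. ∎

*Proof of Theorem 2.* In equilibrium $G\ge1$, and (1) gives $0\le I\le m(1-r)$. For $m\le1$, Lemma 2 yields $G\le1+\Lambda_r(m,I)$, which is the stated bound by (2). Conversely, every interior point of the region satisfies the hypotheses of Lemma 3, and the region is the closure of its interior. ∎

### 3.2 Independence alone: Sidon populations

Define

$$\kappa=\min_{d>0}\frac{\sqrt d}{1-e^{-d}}\approx1.567 .$$

The minimum is attained at the positive root of $e^d=1+2d$.

**Theorem 3 (Rare diseases).** *Fix $m>0$. As $r\to0$,*

$$\Gamma_{\rm ind}=1+m-\frac{(\kappa+o(1))\,m}{\sqrt{\log(1/r)}} .$$

**Remark 3.** In the limit, the producer can do as well against a monopolist insurer as against one that sells at cost. By Lemma 1, the insurer's normalised profit then tends to zero. Theorem 2 rules this out for unimodal revenue and $m\le1$, where $I\to0$ forces $G\to1$.

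The proof uses two lemmas. Write $K(t)=e^{-t}\mathbf 1_{\{t\ge0\}}$.

**Lemma 4 (A weighted Erdős–Turán inequality).** *Let $L\ge2$ and $0=x_0<x_1<\dots<x_n\le L$, with $n\le L$. Let $y_1,\dots,y_n\ge0$ satisfy*

$$\sum_{i>j}y_i\,K(x_i-x_j-h)\le1$$

*whenever $h$ is a positive difference of two of the points. Then, with an absolute implied constant,*

$$\sum_{i=1}^ny_i\le\frac{\sqrt L}{\kappa}+O(L^{1/4}\log L).$$

*Proof.* We first bound the squared weights of the short differences. Let

$$\Phi(s)=\int_0^s\min\{e^3,1/v\}\,dv,\qquad 0\le s\le1 .$$

This function is concave and increases from $0$ to $4$. For $t\ge0$ and $0\le z\le s\le1$,

$$\Phi(s)-\Phi(se^{-t})\le t,\qquad \Phi(s)-\Phi(s-z)\ge\kappa^2z^2 .\tag{4}$$

The first inequality follows from $\Phi'(v)\le1/v$. For the second, concavity gives

$$\Phi(s)-\Phi(s-z)\ge\Phi(1)-\Phi(1-z)\ge\min\{-\log(1-z),3\}.$$

The definition of $\kappa$ gives $-\log(1-z)\ge\kappa^2z^2$, and $\kappa^2\le(1-e^{-1})^{-2}<3$.

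List the differences $x_i-x_j$, $i>j$, with multiplicity, as $\Delta_1\ge\Delta_2\ge\cdots$. Let $z_k$ be the weight $y_i$ attached to $\Delta_k$, and put

$$s_k=\sum_{l\le k}z_l\,e^{-(\Delta_l-\Delta_k)} .$$

The hypothesis at $h=\Delta_k$ gives $s_k\le1$. In particular, every $y_i\le1$. For $k\ge2$ we have $s_k-z_k=s_{k-1}e^{-(\Delta_{k-1}-\Delta_k)}$, so (4) yields

$$\kappa^2z_k^2\le\Phi(s_k)-\Phi(s_{k-1})+\Delta_{k-1}-\Delta_k .$$

Fix $t\ge0$ and sum over the indices with $\Delta_k\le t$. For the first such index, use instead $\kappa^2z_k^2\le\Phi(s_k)$. The sum telescopes to give

$$\kappa^2\sum_{\Delta_k\le t}z_k^2\le t+4 .$$

Set $H=L^{3/4}$ and integrate against $e^{-t/H}\,dt/H$:

$$\sum_{i>j}y_i^2\,e^{-(x_i-x_j)/H}\le\frac{H+4}{\kappa^2}.\tag{5}$$

Now put $Y=\sum_i y_i$ and $T_i=\sum_{j=0}^ie^{x_j/H}$. By the Cauchy–Schwarz inequality,

$$Y^2\le\Big(\sum_{i=1}^ny_i^2e^{-x_i/H}T_i\Big)\Big(\sum_{i=1}^n\frac{T_i-T_{i-1}}{T_i}\Big).$$

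By (5) and $y_i\le1$, the first factor is at most $Y+(H+4)/\kappa^2$. The second is at most $\log T_n\le\Omega:=L/H+\log(L+1)$. Hence

$$Y\le\Omega+\frac{\sqrt{\Omega(H+4)}}{\kappa}.$$

Since $\Omega(H+4)=L+O(L^{3/4}\log L)$, the result follows. ∎

Our remaining examples have atoms. The next lemma, proved in Appendix A, turns them into admissible populations.

**Lemma 5 (Smoothing).** *Let $(p,\psi)$ have any law on $[0,1]\times(0,1]$ with $\mathbb E[p]=mr$. Fix $\theta>0$, and put $W=p(\theta\wedge\psi)$ and $V(\pi)=(\pi-r\theta)\mathbb P(W\ge\pi)$. Suppose that $V(\pi)<V(\pi_0)$ for all $\pi>\pi_0$. Then there are admissible populations, indexed by $\varepsilon>0$ and with mean belief $mr$, whose equilibria satisfy*

$$\liminf_{\varepsilon\to0}G\ \ge\ \frac{\theta\,\mathbb P(\psi\ge\theta\text{ or }W\ge\pi_0)}{R^*}.$$

*They inherit independence, or the identity $\mathbb E[p\mid\psi]=mr$, from the original law.*

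*Proof of Theorem 3.* Put $L=\log(1/r)$.

**Lower bound.** Let $d$ attain the minimum defining $\kappa$. For every prime $s$, Singer [14] gives a Sidon set of $s+1$ integers in $[0,s^2+s]$. By the prime number theorem, there is therefore a Sidon set

$$0=k_0<k_1<\dots<k_n\le(L-1)/d,\qquad n\sim\sqrt{L/d}.$$

Put

$$x_j=dk_j,\qquad J=\{i:\sqrt n<i\le n\},\qquad \delta=\frac1{|J|(1-e^{-d})},\qquad a=1-\delta .$$

Then $\delta\sim\kappa/\sqrt L$. Let $\psi$ take the values $e^{-x_j}$, with $\mathbb P(\psi\ge e^{-x_j})=e^{x_j-x_n}$. We have $R^*=e^{-x_n}$ and

$$f(t):=\frac{e^{-t}\,\mathbb P(\psi\ge e^{-t})}{R^*}=\max_jK(t-x_j),\qquad t\in\mathbb R .$$

Independently of $\psi$, let $p=re^{x_i}/a$ with probability $mae^{-x_i}/|J|$ for each $i\in J$, and let $p=0$ otherwise. The listed probabilities sum to some $q\le me^{-d\sqrt n}=o(L^{-1/2})$. For small $r$ this is a valid law, with $p\le1/(ea)\le1$ and $\mathbb E[p]=mr$.

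Take $\theta=1$ and $\pi_0=r/a$. Then $W=p\psi$, and for $h\ge0$,

$$\mathbb P(W\ge\pi_0e^h)=\frac{maR^*e^{-h}}{|J|}\sum_{i\in J}f(x_i-h),$$

$$V(\pi_0e^h)=\frac{mrR^*(1-ae^{-h})}{|J|}\sum_{i\in J}f(x_i-h).$$

In particular, $V(\pi_0)=mrR^*\delta$. The positive differences $x_i-x_j$ are distinct multiples of $d$, so for $h>0$,

$$\sum_{i\in J}f(x_i-h)\le\sum_{i>j}K(x_i-x_j-h)\le\frac1{1-e^{-d}}=|J|\,\delta .$$

Thus $V(\pi)<V(\pi_0)$ for $\pi>\pi_0$. The disjoint events $\{W\ge\pi_0\}$ and $\{p=0,\psi=1\}$ have probabilities $maR^*$ and $(1-q)R^*$. Lemma 5 gives $\Gamma_{\rm ind}\ge1+m-m\delta-q$, as required.

**Upper bound.** Take a best-response pair $(\theta,a)$ of an admissible independent population, and now define $\delta$ by $G=1+m-m\delta$. Lemma 1 gives $\delta>0$. We must show that $\delta\sqrt L\ge\kappa-o(1)$ uniformly, so we may assume $\delta\le\kappa/\sqrt L$.

*Step 1: logarithmic coordinates.* By (1),

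$$m\delta=(1-c)+\big(m-B(a)\big)+I+c\int_r^au\,d\nu .\tag{6}$$

Each term on the right is nonnegative, hence at most $m\delta$. Also $am\ge aB(a)\ge G-1$, so $a\ge1-\delta$.

Let $\lambda$ be the image of $m^{-1}\nu|_{[r,a]}$ under $u\mapsto\log(a/u)$. It is supported on $[0,L]$ and has mass at most $1$. Put $f(t)=\rho(e^{-t})$ for $t\ge0$, and $f(t)=0$ for $t<0$. Since $e^tf(t)$ is nondecreasing,

$$f(t)\ge f(s)K(t-s)\qquad(s,t\in\mathbb R).\tag{7}$$

For $h\ge0$ we have $B(ae^{-h})=m\int f(t-h)\,\lambda(dt)$, and the insurer's optimality gives $(1-ae^{-h})B(ae^{-h})\le I$. Together with (6), this yields

$$\int f\,d\lambda\ge1-\delta,\qquad \int f(t-h)\,\lambda(dt)\le\frac{\delta}{1-e^{-h}}\quad(h>0).\tag{8}$$

Fix $\varepsilon\in(0,1)$ and set $M=1/\varepsilon$. By (6), $f(0)=c\ge1-m\delta$ and $ca\int e^{-t}\,d\lambda\le\delta$. For $L$ large in terms of $m$ and $\varepsilon$, it follows that $f(0)\ge e^{-\varepsilon}$ and $\lambda([0,1])\le3\delta$.

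*Step 2: the beliefs form short, separated clusters.* The set $D=\{t\in[0,L]:f(t)\ge e^{-\varepsilon}\}$ is compact and contains $0$. Since $f\le1$, the first inequality in (8) gives

$$\lambda(D)\ge1-\frac{\delta}{1-e^{-\varepsilon}} .$$

Set $x_0=0$ and $x_{j+1}=\min\big(D\cap[x_j+M,\infty)\big)$, as long as this set is nonempty. This produces $x_0,\dots,x_n$ with $n\le L$ and $D\subset\bigcup_j[x_j,x_j+M)$.

If $t$ belongs to $Z=\bigcup_j[x_j+\varepsilon,x_j+M)$, then (7) gives $f(t-\varepsilon)\ge e^{-M}$. By (8) with $h=\varepsilon$, we get $\lambda(Z)\le e^M\delta/(1-e^{-\varepsilon})$. The weights $w_i=\lambda([x_i,x_i+\varepsilon))$ satisfy $w_0\le3\delta$, and consequently

$$\sum_{i=1}^nw_i\ge1-C_\varepsilon\delta ,\tag{9}$$

where $C_\varepsilon$ depends only on $\varepsilon$.

*Step 3: the clusters satisfy Lemma 4.* Let $t\in[x_i,x_i+\varepsilon)$. Using (7) twice, and then the separation of the $x_j$,

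$$f(t-h)\ge e^{-2\varepsilon}\max_jK(x_i-x_j-h)\ge e^{-2\varepsilon}(1-e^{-M})\sum_jK(x_i-x_j-h).$$

Inserting this in (8) gives, for every $h\ge M$,

$$\sum_{i>j}w_iK(x_i-x_j-h)\le\delta':=\frac{e^{2\varepsilon}\,\delta}{(1-e^{-M})^2}.$$

All positive differences are at least $M$, so Lemma 4 applies to $y_i=w_i/\delta'$. With (9), we obtain

$$1-C_\varepsilon\delta\le(1+o(1))\,\frac{\delta'\sqrt L}{\kappa}.$$

Hence $\delta\sqrt L\ge\kappa e^{-2\varepsilon}(1-e^{-1/\varepsilon})^2-o(1)$, uniformly over populations. Let $r\to0$ and then $\varepsilon\to0$. ∎

### 3.3 What if beliefs depend on reservation prices?

Without independence, unbiased beliefs no longer give a bound that is uniform in $r$.

**Theorem 4 (Dependent beliefs).** *Let $r\in(0,1)$, $m\in(0,1/r)$ and $\bar m=\max\{1,m\}$. Then*

$$\Gamma_{\rm mean}=\bar m+m\log\frac1{\bar m r},\qquad \Gamma_{\rm all}=\frac1r .$$

*Proof.* Assume $\mathbb E[p\mid\psi]=mr$. A treated agent has $\psi>\theta$ or $p\psi>r\theta$. By $p\le1$ and the conditional Markov inequality, $\mathcal A+\mathcal T\le\mathbb E[w(\psi/\theta)]$, where

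$$w(x)=\begin{cases}0,&x\le r,\\ \min\{1,mx\},&r<x\le1,\\ 1,&x>1.\end{cases}$$

This function is nondecreasing and left-continuous. Therefore

$$G\le\frac1{R^*}\int\theta\,\mathbb P(\psi>\theta x)\,dw(x)\le\int\frac{dw(x)}{x}=m+m\log\frac1{\bar mr}+(1-m)^+,$$

which is the stated value.

For sharpness, let $\psi$ take values in $[r,1/\bar m]$, with $\mathbb P(\psi\ge x)=r/x$ on that interval. Then $R^*=r$. Given $\psi$, let $p=r/\psi$ with probability $m\psi$, and let $p=0$ otherwise.

Take $\theta\in(r,1)$. We have $W\le r$, with equality when $p>0$ and $\psi\le\theta$, so Lemma 5 applies with $\pi_0=r$. The event in that lemma contains $\{p>0\}\cup\{\psi=1\}$, whose probability is

$$m\,\mathbb E[\psi]+r(1-m)^+=r\Big(\bar m+m\log\frac1{\bar mr}\Big).$$

Let $\theta\uparrow1$.

For arbitrary populations, $P_{\rm p}\le R(r\theta)$ gives $G\le1/r$, as in [6]. Conversely, let $(p,\psi)=(1,1)$ with probability $mr$, and $(p,\psi)=(0,mr)$ otherwise. Then $R^*=mr$. Lemma 5 with $\pi_0=1$ gives $\Gamma_{\rm all}\ge\theta$ for every $\theta\in(1,1/r)$. ∎

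## 4 Numerical illustration

The table compares Theorem 1 with the equilibria reported in [6] for $\mathrm{Beta}(s,2)\otimes\mathrm{Exp}(1)$ and $r=0.3$. We divide their rounded profits by $rR^*=0.3/e$.

| $s$ | $m$ | $I$ | $G$ | $\Gamma_{\rm uni}$ | $1/r$ |
|---|---|---|---|---|---|
| 0.1 | 0.16 | 0.02 | 1.01 | 1.04 | 3.33 |
| 0.5 | 0.67 | 0.10 | 1.03 | 1.17 | 3.33 |
| 1 | 1.11 | 0.22 | 1.07 | 1.29 | 3.33 |
| 2 | 1.67 | 0.45 | 1.12 | 1.67 | 3.33 |

The classes separate much more for a rare disease. With $r=10^{-4}$ and $m=1$, we have $\Gamma_{\rm uni}\approx1.37$, $\Gamma_{\rm ind}<2$, $\Gamma_{\rm mean}\approx10.2$ and $\Gamma_{\rm all}=10^4$. A minimum loss ratio of $80\%$ raises the first figure to about $1.80$. Theorem 3 is asymptotic in $\log(1/r)$ and should not be read as a numerical estimate at such incidences.

## 5 Conclusions and perspectives

With beliefs that are unbiased and independent of reservation prices, insurance less than doubles the producer's profit. If revenue is also unimodal, the insurer's own pricing keeps the gain below $37\%$. A floor on the loss ratio weakens this restraint. Gains of a larger order require that agents overestimate their risk on average, or that their beliefs depend on their reservation prices. The joint law of $p$ and $\psi$ therefore matters for any empirical use of the model.

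Two questions remain open here: the exact value of $\Gamma_{\rm ind}$ at a fixed incidence, and the full region of Theorem 2 for $m>1$, where Lemmas 2 and 3 give only outer and inner bounds.

## Appendix A. From atoms to densities

*Proof of Lemma 5.* Since $V$ vanishes for large premiums, the hypothesis implies $V(\pi_0)>0$. Hence $r\theta<\pi_0\le\theta$.

Let $U$ have a density on $[0,1]$ and mean $mr$, and let $U'$ be uniform on $[0,1]$. Take $U$, $U'$ and $(p,\psi)$ independent, and define

$$p_\varepsilon=(1-\varepsilon)p+\varepsilon U,\qquad \psi_\varepsilon=(1+\varepsilon U')\psi,\qquad W_\varepsilon=p_\varepsilon(\theta\wedge\psi_\varepsilon).$$

The pair $(p_\varepsilon,\psi_\varepsilon)$ is bounded and has a density conditionally on $(p,\psi)$, so it is admissible. The construction preserves the mean belief, independence and mean independence. Moreover, $R^*_\varepsilon\le(1+\varepsilon)R^*$ and $|W_\varepsilon-W|\le2\varepsilon$.

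Let $\pi_\varepsilon$ be any best response to $\theta$, and pass to a subsequence along which $\pi_\varepsilon\to\pi$. The premium $\pi_0-3\varepsilon$ earns at least $V(\pi_0)-3\varepsilon$. Thus

$$V(\pi_0)\le\liminf_{\varepsilon\to0}\,(\pi_\varepsilon-r\theta)\,\mathbb P(W_\varepsilon>\pi_\varepsilon)\le V(\pi),\tag{10}$$

and so $\pi\le\pi_0$.

If $\pi<\pi_0$, then $\{W\ge\pi_0\}\subset\{W_\varepsilon>\pi_\varepsilon\}$ for small $\varepsilon$. If $\pi=\pi_0$, then (10) gives $\liminf\mathbb P(W_\varepsilon>\pi_\varepsilon)\ge\mathbb P(W\ge\pi_0)$, while $\mathbb P(W_\varepsilon>\pi_\varepsilon,\ W<\pi_0)\to0$. In both cases,

$$\mathbb P(W\ge\pi_0,\ W_\varepsilon\le\pi_\varepsilon)\to0 .$$

Also, $\psi\ge\theta$ implies $\psi_\varepsilon>\theta$ almost surely. The treated share at price $\theta$ therefore has lower limit at least $\mathbb P(\psi\ge\theta\text{ or }W\ge\pi_0)$. This holds along every convergent subsequence, and hence along the whole family. The producer's equilibrium profit is at least its profit at $\theta$, and dividing by $rR^*_\varepsilon$ completes the proof. ∎
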